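# OPTIMAL SPLITTING FOR THE SUM OF TWO ACCRETIVE OPERATORS IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inclusions governed by the sum of two $m$-accretive operators $A$ and $B$ when only the two resolvents can be evaluated. In a $q$-uniformly smooth Banach space, $1<q\le2$, a parameter-free viscosity iteration computes the resolvent of $A+B$, at any point of its domain, with error $O(N^{-(q-1)/q})$ after $N$ evaluations. Our main result is that this order is optimal for the class of such spaces: $\ell_2$ has a $q$-uniformly smooth renorming in which no method, deterministic or randomized, does better in the worst case. Thus the Hilbert space rate $O(1/N)$ can be lost even when $q=2$. Both bounds are proved for general moduli, and the lower bound persists in uniformly convex renormings up to a factor that tends to zero arbitrarily slowly. With suitable vanishing steps, the iteration also converges strongly to a zero of $A+B$, provided that the space is uniformly smooth and $A+B$ is $m$-accretive and has a zero. If either uniform smoothness or $m$-accretivity of the sum is dropped, there is a space in which no deterministic method always converges.

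**Keywords.** Accretive operator; Oracle complexity; Resolvent splitting; Uniformly smooth Banach space; Viscosity approximation method.

## 1. Introduction

Let $A$ and $B$ be $m$-accretive operators in a Banach space $X$, with resolvents $J^A_\lambda$ and $J^B_\lambda$. A splitting method uses these two resolvents to solve
$$0\in Az+Bz,\tag{1.1}$$
or, for a given $u\in X$, to compute the resolvent of the sum:
$$u\in z+Az+Bz.\tag{1.2}$$
In a Hilbert space, the Douglas–Rachford method of Lions and Mercier [1] applies to arbitrary maximal monotone operators, and accelerated methods solve (1.2) with error $O(1/N)$ in $N$ steps [2, 3]; see also [4]. The argument of [1] rests on the nonexpansiveness of $2J_\lambda^A-I$, which fails in general Banach spaces.

López, Martín-Márquez, Wang and Xu [5] therefore treated (1.1) in Banach spaces by a forward step in $A$. Xu, Altwaijry, Alzughaibi and Chebbi [6] combined this with the viscosity approximation method (VAM) of [7, 8].

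**Theorem 1.1.** [6, Theorem 4.2] *Let $X$ be uniformly convex and $q$-uniformly smooth, with smoothness coefficient $\kappa_q$. Suppose that $A$ is single-valued and $\nu$-inverse strongly accretive of order $q$, that $B$ and $A+B$ are $m$-accretive, and that (1.1) is solvable. Let $f$ be a contraction, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\lambda_n\le\limsup\lambda_n<(\nu q/\kappa_q)^{1/(q-1)}$. Then the iterates $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^B_{\lambda_n}(x_n-\lambda_nAx_n)$ converge strongly to a solution of (1.1).*

The hypothesis on $A$ forces it to be Lipschitz, so the sum of two general $m$-accretive operators is not covered. The paper [6] also closes by asking what becomes of the VAM when the resolvent parameters tend to zero. The two issues are connected, since vanishing steps allow both operators to be set-valued. We consider
$$x_{n+1}=J^B_{\lambda_n}J^A_{\lambda_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big),\qquad n\ge0.\tag{1.3}$$

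Vanishing steps make (1.3) slower than the accelerated Hilbert space methods. One may therefore hope for a Banach space substitute for the Douglas–Rachford method that recovers their speed. We prove that, under smoothness assumptions of this kind, there is none. For moduli of power type the result is as follows.

**Theorem 1.2.** *Let $1<q\le 2$.*

(i) *Let $X$ be $q$-uniformly smooth, and let $u=z+a+b$ with $a\in Az$ and $b\in Bz$. Then (1.3), with $f\equiv u$ and $\alpha_n=\lambda_n=1/(n+1)$, satisfies $\|x_N-z\|\le C\|b\|N^{-(q-1)/q}$, where $C$ depends only on $X$ and $q$.*

(ii) *There are a $q$-uniformly smooth renorming of $\ell_2$ and $c>0$ with the following property. For every $N$ and every method making $N$ resolvent evaluations, there is an instance of (1.2) with $u=0$, $\|a\|+\|b\|\le1$ and $A+B$ $m$-accretive, on which the error is at least $cN^{-(q-1)/q}$ with probability at least $1/2$.*

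The methods in (ii) may be nonlinear, adaptive and randomized, and may use the norm in any way. For $q=2$, accuracy $\varepsilon$ thus costs of the order of $\varepsilon^{-2}$ evaluations, against $O(\varepsilon^{-1})$ in the Hilbert norm.

Products of resolvents with vanishing steps go back to Passty [9], who proved weak ergodic convergence in Hilbert spaces. They also occur in the nonlinear product formulas of Reich [10] and Kobayashi [11], and our upper estimates are in that tradition. Kurtz and Pierre [12] showed that the product formula can fail in a general Banach space. The coupling of a vanishing step with a vanishing regularization is due to Bruck [13]. Recently, Sulaver [14] found thresholds for vanishing resolvent parameters in viscosity iterations for common solution problems in Hilbert spaces.

On the negative side, Ryu [15] proved impossibility results for a class of stationary splittings of monotone operators. Our lower bound uses the resisting oracle principle of Nemirovsky and Yudin [16]. It also uses thresholds to hide undiscovered coordinates, as Woodworth and Srebro [17] did for proximal oracles in Euclidean spaces. The new ingredient is a smooth norm in which the product of two norm-one projections acts as a random walk with drift along a hidden branch of a tree.

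Section 2 collects preliminaries. Section 3 proves the upper bound and the strong convergence of (1.3) for problem (1.1). Section 4 proves the lower bound. Section 5 gives two settings in which no deterministic method always converges, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Convexity and smoothness

All spaces are real and have dimension at least two. We write $J$ for the normalized duality map, and $\delta_X$ and $\rho_X$ for the moduli of convexity and smoothness. We use the following facts from [18, Section 1.e]. The function $\rho_X(\tau)/\tau$ is nondecreasing, $\sqrt{1+\tau^2}-1\le\rho_X(\tau)\le\tau$, and, with an absolute constant $C$,
$$\rho_X(\tau)=\sup_{0\le t\le2}\Big\{\frac{\tau t}2-\delta_{X^*}(t)\Big\},\qquad \frac{\rho_X(\eta)}{\eta^2}\le C\,\frac{\rho_X(\tau)}{\tau^2}\quad(0<\tau\le\eta).\tag{2.1}$$
If $X$ is uniformly smooth, then $J$ is single-valued and uniformly continuous on bounded sets.

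Call $\psi:[0,\infty)\to[0,\infty)$ *admissible* if $\psi(t)=\Phi(t^2)$, where $\Phi$ is convex and strictly increasing, $\Phi(0)=0$ and $\Phi(1)=1$. Then $\psi$ is convex, $\Phi$ is superadditive, and
$$\psi(st)\le s^2\psi(t),\qquad \psi^{-1}(st)\ge\sqrt s\,\psi^{-1}(t)\qquad(0\le s\le1,\ t\ge0).\tag{2.2}$$
We say that $X$ is *$\psi$-smooth*, with constant $c\in(0,1]$, if
$$\delta_{X^*}(t)\ge\psi(ct),\qquad 0<t\le2 .$$
For $\psi(t)=t^{q/(q-1)}$ this is $q$-uniform smoothness.

Every nondecreasing function $\mu:(0,T]\to(0,1]$ dominates $\psi(ct)$ for some admissible $\psi$ and some $c>0$. Indeed, take $\Phi(s)$ proportional to $\int_0^s\mu(\min\{\sqrt\tau,T\})\,d\tau$ and use (2.2). In particular, every uniformly smooth space is $\psi$-smooth for some $\psi$.

The next two lemmas are standard.

**Lemma 2.1.** *Let $X$ be uniformly smooth and $L>0$. There is $M$ such that*
$$\|v+h\|^2\le\|v\|^2+2\langle h,Jv\rangle+M\rho_X(\lambda)$$
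*whenever $0<\lambda\le1$, $\|v\|\le L$ and $\|h\|\le L\lambda$.*

*Proof.* Note that $\lambda^2=O(\rho_X(\lambda))$, which settles the case $v=0$. For $v\neq0$, put $s=\|v\|\rho_X(\|h\|/\|v\|)\le\|h\|$. The numbers $\|v\pm h\|$ have sum at most $2(\|v\|+s)$ and differ by at most $2\|h\|$. Hence
$$\|v+h\|^2+\|v-h\|^2\le2\|v\|^2+4\|v\|s+4\|h\|^2 .$$
Now use $\|v-h\|^2\ge\|v\|^2-2\langle h,Jv\rangle$ and the bound $\|v\|s\le CL^2\rho_X(\lambda)$ from (2.1). □

For a function $F$, write $F[h,h']=\frac12F(h)+\frac12F(h')-F(\frac{h+h'}2)$.

**Lemma 2.2.** *Suppose $\delta_X(t)\ge\psi(ct)$ on $(0,2]$, and let $F=\frac12\|\cdot\|^2$. For each $L$ there is $c'>0$ such that $F[h,h']\ge\psi(c'\|h-h'\|)$ whenever $\|h\|,\|h'\|\le L$.*

*Proof.* Let $a=\|h\|\ge b=\|h'\|$, $t=\|h-h'\|>0$ and $m=(h+h')/2$. Then
$$2F[h,h']=\tfrac14(a-b)^2+\tfrac14(a+b)^2-\|m\|^2 .$$
If $a-b\ge t/2$, this is at least $t^2/16$. Otherwise $b>0$ and $\|\frac bah-h'\|\ge t/2$, so $\|m\|\le\frac{a+b}2-b\,\psi(\frac{ct}{2b})$. In that case
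$$2F[h,h']\ge b^2\psi\Big(\frac{ct}{2b}\Big)\ge L^2\psi\Big(\frac{ct}{2L}\Big).$$
In both cases (2.2) gives the assertion. □

### 2.2. Accretive operators

An operator $A\subset X\times X$ is accretive if $J^A_\lambda=(I+\lambda A)^{-1}$ is single-valued and nonexpansive for every $\lambda>0$. It is $m$-accretive if these maps are also defined on all of $X$. In a smooth space, accretivity means that $\langle a-a',J(x-x')\rangle\ge0$ for $(x,a),(x',a')\in A$. Thus $A+B$ is accretive in that case, and (1.2) has at most one solution. Since $J_\lambda^A(z+\lambda a)=z$ for $(z,a)\in A$, we have
$$\|J^A_\lambda x-z\|\le\|x-z-\lambda a\|.\tag{2.3}$$

**Lemma 2.3.** [19, Theorem 1] *Let $X$ be uniformly smooth, and let $A$ be $m$-accretive with $A^{-1}0\ne\emptyset$. Then $J^A_tu\to Qu$ as $t\to\infty$ for each $u\in X$, where $Q$ is the sunny nonexpansive retraction onto $A^{-1}0$.*

We also use the following form of [20, Lemma 2.5]. If $s_n\ge0$ and $s_{n+1}\le(1-\beta_n)s_n+\beta_n\gamma_n$, with $\beta_n\in[0,1]$ and $\sum\beta_n=\infty$, then $\limsup s_n\le\limsup\gamma_n$.

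### 2.3. Splitting methods

A *call* consists of choosing one of the two operators, a number $\lambda>0$ and a point $h\in X$. Its answer is $J^A_\lambda h$ or $J^B_\lambda h$, accordingly. A *deterministic method* chooses each call, and each output, as an arbitrary function of the earlier answers. In a *randomized method* these choices are measurable functions of the earlier answers and of a random seed. The space and its norm are known to the method.

For $R>0$, let $\mathcal P_R(X)$ be the set of pairs $(A,B)$ of $m$-accretive operators for which there exist $z$, $a\in Az$ and $b\in Bz$ with
$$z+a+b=0,\qquad\|a\|+\|b\|\le R .$$
This is (1.2) with $u=0$, to which the general case reduces by translation. Replacing $A$ and $B$ by $R^{-1}A(R\,\cdot)$ and $R^{-1}B(R\,\cdot)$ reduces $\mathcal P_R$ to $\mathcal P_1$ and divides all errors by $R$. For smooth $X$, put
$$\mathcal E_N(X)=\inf\ \sup_{(A,B)\in\mathcal P_1(X)}\mathbb E\,\|\hat x-z\|,$$
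where the infimum is over all methods that output $\hat x$ after $N$ calls.

## 3. Split Viscosity Approximation Method

Throughout this section, $X$ is uniformly smooth, $A$ and $B$ are $m$-accretive, and $T_\lambda=J^B_\lambda J^A_\lambda$.

**Lemma 3.1.** *Let $a\in Az$, $b\in Bz$ and $y=J^A_\lambda x$. Then $\|T_\lambda x-z\|\le\|y-z\|+\lambda\|b\|$. If $y\ne z$, then*
$$\|T_\lambda x-z\|\le\|x-z-\lambda(a+b)\|+\sup_{0\le t\le2}\big\{\lambda\|b\|t-2\|y-z\|\,\delta_{X^*}(t)\big\}.\tag{3.1}$$
*Moreover, for $x$ in a bounded set and $0<\lambda\le1$,*
$$\|T_\lambda x-z\|^2\le\|x-z-\lambda(a+b)\|^2+M\rho_X(\lambda),\tag{3.2}$$
*where $M$ does not depend on $x$ or $\lambda$.*

*Proof.* The first assertion follows from (2.3). Accretivity of $A$ gives $\langle x-y-\lambda a,J(y-z)\rangle\ge0$, and therefore
$$\|y-z\|^2-\lambda\langle b,J(y-z)\rangle\le\|x-z-\lambda(a+b)\|\,\|y-z\|.\tag{3.3}$$

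To prove (3.1), we may assume that $T_\lambda x\ne z$. Let $j$ and $j'$ be the norming functionals of $y-z$ and $T_\lambda x-z$, and put $t=\|j-j'\|$. Since $\|j+j'\|\le2-2\delta_{X^*}(t)$, accretivity of $B$ gives
$$\|T_\lambda x-z\|\le\langle y-z-\lambda b,j'\rangle\le\|y-z\|\big(1-2\delta_{X^*}(t)\big)-\lambda\langle b,j'\rangle .$$
By (3.3), $\|y-z\|\le\|x-z-\lambda(a+b)\|+\lambda\langle b,j\rangle$. This yields (3.1).

Finally, (2.3) and Lemma 2.1 give
$$\|T_\lambda x-z\|^2\le\|y-z\|^2-2\lambda\langle b,J(y-z)\rangle+M\rho_X(\lambda).$$
Applying $2st\le s^2+t^2$ to the right side of (3.3), we obtain (3.2). □

**Theorem 3.1.** *Let $X$ be $\psi$-smooth with constant $c$, and let $u=z+a+b$ with $a\in Az$ and $b\in Bz$. Then (1.3), with $f\equiv u$ and $\alpha_n=\lambda_n=1/(n+1)$, satisfies*
$$\|x_n-z\|\le\frac2c\,\|b\|\,\psi^{-1}\Big(\frac1n\Big),\qquad n\ge1 .$$

*Proof.* Put $e_n=\|x_n-z\|$ and $\varepsilon_n=c^{-1}\psi^{-1}(1/n)$. By (2.2), we have $\varepsilon_n\ge1/n$ and, for $n\ge2$,
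$$2(n-1)\varepsilon_{n-1}\le2\sqrt{n(n-1)}\,\varepsilon_n\le(2n-1)\varepsilon_n .$$
We prove $e_n\le2\|b\|\varepsilon_n$ by induction. In the $n$th step we may therefore assume that
$$(n-1)e_{n-1}\le(2n-1)\|b\|\varepsilon_n,$$
which is trivially true for $n=1$.

We have $x_n=T_{1/n}x$, where $x=\frac1nu+(1-\frac1n)x_{n-1}$. Observe that
$$x-z-\tfrac1n(a+b)=\big(1-\tfrac1n\big)(x_{n-1}-z).$$
Let $y=J^A_{1/n}x$. If $\|y-z\|\le\|b\|\varepsilon_n$, then $e_n\le\|b\|(\varepsilon_n+1/n)\le2\|b\|\varepsilon_n$.

Otherwise we use (3.1). For $t\ge\varepsilon_n$, convexity of $\psi$ gives $\delta_{X^*}(t)\ge t/(n\varepsilon_n)$, so the expression in braces is nonpositive. For $t<\varepsilon_n$, it is at most $\|b\|\varepsilon_n/n$. Thus
$$ne_n\le(n-1)e_{n-1}+\|b\|\varepsilon_n\le2n\|b\|\varepsilon_n.\qquad\square$$

**Remark 3.1.** The iteration uses no knowledge of $\psi$ or $\|b\|$, and $A+B$ need not be $m$-accretive. Each step makes two calls, so (2.2) gives $\mathcal E_N(X)\le4c^{-1}\psi^{-1}(1/N)$. For $N=1$ one simply outputs $0$.

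**Theorem 3.2.** *Let $X$ be uniformly smooth, and let $A$, $B$ and $A+B$ be $m$-accretive, with $S=(A+B)^{-1}0\ne\emptyset$. Let $f:X\to X$ be an $\alpha$-contraction. Suppose that $\alpha_n,\lambda_n\in(0,1]$ satisfy:*

(C1) $\sum\alpha_n=\infty$;

(C2) *$\varepsilon_n:=\alpha_n/\lambda_n$ is nonincreasing and tends to $0$;*

(C3) $\rho_X(\lambda_n)/\alpha_n\to0$.

*Then (1.3) converges strongly to the unique point $p=Qf(p)$, where $Q$ is the sunny nonexpansive retraction onto $S$.*

*Proof.* The point $p$ exists by Lemma 2.3 and the contraction principle. Choose $b\in Bp$ with $-b\in Ap$. Apply Lemma 3.1 with $z=p$, distinguishing the cases $\|y-p\|\le\|b\|$ and $\|y-p\|>\|b\|$. Together with (2.1), this gives
$$\|T_\lambda x-p\|\le\max\big\{2\|b\|,\ \|x-p\|+2\|b\|\rho_X(\lambda)\big\},\qquad 0<\lambda\le1.$$
By (C3), there is a constant $M$ such that
$$\|x_{n+1}-p\|\le\max\big\{2\|b\|,\ (1-(1-\alpha)\alpha_n)\|x_n-p\|+M\alpha_n\big\}.$$
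Hence $\{x_n\}$ is bounded. For each fixed $(z,w)\in A+B$, inequality (3.2), Lemma 2.1, (C2) and (C3) now give
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\big\langle\alpha_n(f(x_n)-x_n)-\lambda_nw,\ J(x_n-z)\big\rangle+o(\alpha_n).\tag{3.4}$$

Put $u=f(p)$, fix $t>0$, and let $z_t=J_t^{A+B}u$. Write $s_n=\|x_n-p\|^2$ and $r_n=\|x_n-z_t\|^2$. Applying (3.4) to $(p,0)$ and to $(z_t,(u-z_t)/t)$, we find
$$s_{n+1}\le(1-2(1-\alpha)\alpha_n)s_n+2\alpha_n\langle u-p,J(x_n-p)\rangle+o(\alpha_n),$$
$$t\varepsilon_nr_{n+1}\le t\varepsilon_nr_n-2\alpha_n\langle u-z_t,J(x_n-z_t)\rangle+o(\alpha_n).$$
Let $V_n=s_n+t\varepsilon_nr_n$ and
$$\eta_t=\sup_n\big|\langle u-p,J(x_n-p)\rangle-\langle u-z_t,J(x_n-z_t)\rangle\big| .$$
Adding the two inequalities and using (C2), we obtain
$$V_{n+1}\le(1-2(1-\alpha)\alpha_n)V_n+2\alpha_n\eta_t+o(\alpha_n).$$
Therefore $\limsup s_n\le\eta_t/(1-\alpha)$. As $t\to\infty$, we have $z_t\to p$ by Lemma 2.3, and so $\eta_t\to0$ by the uniform continuity of $J$ on bounded sets. □

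**Remark 3.2.** Conditions (C1)–(C3) can be met in every uniformly smooth space: take $\lambda_n=(n+1)^{-1/2}$ and $\alpha_n=\sqrt{\lambda_n\rho_X(\lambda_n)}$. In a $q$-uniformly smooth space, one may take $\alpha_n=(n+1)^{-1}$ and $\lambda_n=(n+1)^{-s}$ with $1/q<s<1$. In contrast with Theorem 1.1, neither uniform convexity nor inverse strong accretivity is required.

## 4. A Lower Bound for All Splitting Methods

In this section, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote a Hilbert norm and its inner product. The inner product also identifies the dual of each renorming with the same vector space.

### 4.1. Norms with a prescribed duality map

The first part of the next lemma is akin to the interpolation results of Azagra and Mudarra [21]. The second part is a variant of Asplund's averaging [22], based on the proximal average [23].

**Lemma 4.1.** *Let $H$ be a Hilbert space and $\psi$ an admissible function. Let $\mathcal D=-\mathcal D$ be a nonempty bounded subset of $H\times H$ such that, for some $c_0>0$,*
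$$\langle x,g\rangle=1,\qquad\psi(c_0|g-g'|)\le1-\langle x,g'\rangle\qquad\text{for all }(x,g),(x',g')\in\mathcal D .$$
*Then $H$ has an equivalent $\psi$-smooth norm with $\|x\|=1$ and $Jx=g$ for all $(x,g)\in\mathcal D$.*

*Suppose in addition that for each $\varepsilon>0$ there is $\eta>0$ such that, on $\mathcal D$, the inequality $1-\langle x,g'\rangle<\eta$ implies $|x-x'|<\varepsilon$. Then the norm can also be chosen uniformly convex.*

*Proof.* Let $L\ge1$ bound $|x|$ and $|g|$ on $\mathcal D$. Decrease $c_0$ so that $\psi(2c_0L)\le1/2$. Put
$$\varphi_{x,g}(h)=\langle x,h\rangle+\psi(c_0|h-g|),$$
$$U=\{h:\ |h|\le L,\ \ \varphi_{x,g}(h)\le1\text{ for all }(x,g)\in\mathcal D\}.$$
The set $U$ is closed, convex and symmetric. It contains the ball of radius $1/(2L)$ and every $g$ occurring in $\mathcal D$. So $U$ is the dual unit ball of an equivalent norm, and $\|x\|\le1$, $\|g\|_*\le1$ on $\mathcal D$. Both are equalities, because $\langle x,g\rangle=1$.

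Let $h,h'\in U$, $m=(h+h')/2$ and $t=|h-h'|/2$. The parallelogram law, with the convexity and superadditivity of $\Phi$, gives
$$\varphi_{x,g}(m)\le1-\psi(c_0t),\qquad|m|^2\le L^2-t^2 .$$
The functions $\varphi_{x,g}$ have a common Lipschitz constant on the ball of radius $2L$, and $\psi(c_0t)\le t^2$. Hence $(1+c_1\psi(c_0t))m\in U$ for some constant $c_1\in(0,1]$. It follows that $1-\|m\|_*\ge\frac12c_1\psi(c_0t)$. By (2.2) and the equivalence of the norms, the new norm is $\psi$-smooth. In particular, $Jx=g$ on $\mathcal D$. Call this norm $\|\cdot\|_1$.

Under the additional hypothesis, Section 2.1 provides an admissible $\chi$ and $c_2>0$ such that $\chi(c_2|x-x'|)\le1-\langle x',g\rangle$ on $\mathcal D$. Apply the construction above with the roles of $x$ and $g$ exchanged. We obtain an equivalent norm $\|\cdot\|_2$ whose modulus of convexity is at least $\chi(c_3t)$, and for which $\|x\|_2=\|g\|_{2,*}=1$ on $\mathcal D$.

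Let $F_i=\frac12\|\cdot\|_i^2$, and define
$$F(x)=\min_y\big\{\tfrac12F_1(x+y)+\tfrac12F_2(x-y)+\tfrac12|y|^2\big\}.$$
This function is even, convex, $2$-homogeneous and comparable to $|\cdot|^2$. Hence $F=\frac12\|\cdot\|^2$ for an equivalent norm. The Fenchel conjugate of a proximal average is the proximal average of the conjugates [23], that is,
$$\tfrac12\|h\|_*^2=F^*(h)=\min_k\big\{\tfrac12F_1^*(h+k)+\tfrac12F_2^*(h-k)+\tfrac12|k|^2\big\}.$$
Taking $y=k=0$ shows again that $\|x\|=\|g\|_*=1$ on $\mathcal D$.

Let $\|h\|_*=\|h'\|_*=1$, and let $k,k'$ be the corresponding minimizers, so that $|k|,|k'|\le1$. Testing the minimum at $(k+k')/2$ gives
$$1-\Big\|\frac{h+h'}2\Big\|_*\ge F^*[h,h']\ge\tfrac12F_1^*[h+k,h'+k']+\tfrac18|k-k'|^2 .$$
At least one of $|k-k'|$ and $|(h+k)-(h'+k')|$ is at least $|h-h'|/2$. By Lemma 2.2 and (2.2), the norm $\|\cdot\|$ is $\psi$-smooth. The same argument, applied to $F$, $F_2$ and $\chi$, shows that it is uniformly convex. □

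### 4.2. Biorthogonal systems on a tree

Fix an admissible $\psi$, an integer $N\ge1$ and a number $\kappa\in[1/N,1]$. Set
$$r=1-\frac1{4N},\quad \ell=\frac14\psi^{-1}\Big(\frac\kappa N\Big),\quad\sigma=1-\ell,\quad\beta=1+\kappa,\quad\gamma=\frac{\sqrt r}{\beta+r}.$$
By (2.2), $1/(4N)\le\ell\le1/4$. Hence $3/4\le\sigma\le r<1$. Since $1\le\beta/r\le8/3$, we also have $1/6\le\gamma^2\beta\le1/4$. Define
$$E(w)=\gamma(\beta+w),\qquad G(w)=\gamma(1+\beta w),\qquad\Lambda(w)=\sigma-w,$$
$$K(w)=\frac{E(w)^2-w}{1-\sigma w}=\frac{(r-w)(\beta^2-rw)}{(\beta+r)^2(1-\sigma w)}=\sum_{i\ge0}K_iw^i .$$
Note that $E(r)=\sqrt r$ and $K(r)=0$.

**Lemma 4.2.** *On the circle $|w|=1$, we have $\overline GE+\overline\Lambda K=1$ and*
$$1-|E|^2=1-|G|^2\ge\frac1{18}\Big(\frac\kappa N+|1-w|^2\Big),$$
$$|E-G|\le|1-w|,\qquad|\Lambda|\le|1-w|+\ell,\qquad|K|\le|1-w|+3\kappa .$$
*Moreover,*
$$(\gamma^2\beta-K_1)^2+\sum_{i\ge2}K_i^2\le(4/5)^2.\tag{4.1}$$

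*Proof.* On the circle, $\overline G=E/w$ and $\overline\Lambda=-(1-\sigma w)/w$. This gives the identity and $|E|=|G|$. Next,
$$1-|E|^2=1-E(1)^2+\gamma^2\beta|1-w|^2,\qquad1-E(1)^2=\frac{(1-r)(\beta^2-r)}{(\beta+r)^2}\ge\frac\kappa{18N}.$$
The bound on $\Lambda$ is clear, and $E-G=\gamma\kappa(1-w)$. For $K$, use $(\beta+r)^2\ge3$ together with
$$|r-w|\le|\sigma-w|+\ell\le2|1-\sigma w|,\qquad|\beta^2-rw|\le\tfrac{13}4\kappa+|1-w| .$$

Comparing Taylor coefficients gives $K_i=\sigma^{i-2}K_2$ for $i\ge2$, and
$$\gamma^2\beta-K_1=1-\gamma^2\beta(1+\sigma\beta)\in\Big[\frac14,\frac{17}{24}\Big],\qquad K_2=\frac{(1-\sigma r)(r-\sigma\beta^2)}{(\beta+r)^2}.$$
We have $r-\sigma\beta^2\le1/4$ and $\sigma\beta^2-r\le\beta^2-r^2\le\frac5{11}(\beta+r)^2$. Thus $|K_2|\le(1-\sigma^2)/2$, and $\sum_{i\ge2}K_i^2\le(1-\sigma^2)/4\le1/8$. The left side of (4.1) is therefore at most $(19/24)^2$. □

Let $\mathbb T$ be the tree of finite sequences of positive integers, with root $\varnothing$. For $t\in\mathbb T$ of length $|t|$, let $t^{(i)}$ be its $i$th ancestor, so that $t^{(0)}=t$, and write $t^-=t^{(1)}$. Let $H_N$ be a Hilbert space with orthonormal basis $\{e_t,\bar e_t:t\in\mathbb T\}$. Let $Y_N$ be the closed span of the $e_t$. With the convention $e_{\varnothing^-}=0$, define
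$$v_t=\gamma\beta e_t+\gamma e_{t^-}+\sum_{i=0}^{|t|}K_i\bar e_{t^{(i)}}\qquad(t\in\mathbb T),$$
$$g_t=\gamma e_t+\gamma\beta e_{t^-}+\sigma\bar e_t-\bar e_{t^-}\qquad(t\ne\varnothing).$$

A *branch* is a sequence $\omega=(\omega_k)_{k\ge0}$ in $\mathbb T$ with $\omega_0=\varnothing$ and $\omega_k^-=\omega_{k-1}$. For $y=(y_k)_{k\ge1}\in\ell_2$, put
$$v_\omega(y)=\sum_{k\ge1}y_kv_{\omega_k},\qquad g_\omega(y)=\sum_{k\ge1}y_kg_{\omega_k}.$$
Set $y_0=0$, and let $W$ be the backward shift on $\ell_2(\{0,1,\dots\})$. In the coordinates $(e_{\omega_k})$ and $(\bar e_{\omega_k})$,
$$v_\omega(y)=(E(W)y,\,K(W)y),\qquad g_\omega(y)=(G(W)y,\,\Lambda(W)y).$$

Now replace $W$ by the bilateral shift, which acts as multiplication by $w$ on $\sum y_kw^{-k}$. Since $y_0=0$, the vectors $E(W)y$, $G(W)y$ and $\Lambda(W)y$ do not change. The vector $K(W)y$ only acquires coordinates with negative indices, and the same is true of $v_\varnothing$. Parseval's identity and Lemma 4.2 therefore give
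$$\langle v_{\omega_j},g_{\omega_k}\rangle=\delta_{jk}\quad(j\ge0,\ k\ge1),\qquad|v_\omega(y)|,\ |g_\omega(y)|\le6|y|.\tag{4.2}$$
They also show that, for $|y|=1$, the number $D\ge0$ defined by $D^2=1-|E(W)y|^2=1-|G(W)y|^2$ satisfies
$$\begin{gathered}D^2\ge\frac\kappa{18N},\qquad|E(W)y-G(W)y|\le5D,\\ |\Lambda(W)y|\le5D+\ell,\qquad|K(W)y|\le5D+3\kappa.\end{gathered}\tag{4.3}$$

Let $\mathcal D_N$ consist of the following pairs:

- $(x,x)$, where $x\in Y_N$ and $|x|=1$;
- $(v_\omega(y),g_\omega(y))$, where $\omega$ is any branch and $|y|=1$.

**Lemma 4.3.** *Let $(x,g),(x',g')\in\mathcal D_N$ and $\Delta=1-\langle x,g'\rangle$. Then $\Delta\ge0$ and, with an absolute constant $C$,*
$$|g-g'|\le C\psi^{-1}(\Delta),\qquad|x-x'|\le C\sqrt\Delta+3\kappa .$$
*The term $3\kappa$ may be omitted if $\Delta<\kappa/(36N)$.*

*Proof.* We have $\Delta\le37$ by (4.2). Hence, once $\Delta\ge0$ is known, (2.2) gives $\sqrt\Delta\le7\psi^{-1}(\Delta)$. There are three cases.

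*Both pairs are of the first kind.* Then $\Delta=\frac12|x-x'|^2=\frac12|g-g'|^2$, and the assertions follow.

*The pairs are of different kinds.* Write them as $(s,s)$ and $(v_\omega(y),g_\omega(y))$. Depending on their order,
$$2\Delta=|s-G(W)y|^2+D^2\qquad\text{or}\qquad2\Delta=|s-E(W)y|^2+D^2 .$$
By (4.3), $\Delta\ge\kappa/(36N)$, and
$$|g-g'|\le C\sqrt\Delta+\ell,\qquad|x-x'|\le C\sqrt\Delta+3\kappa .$$
Also $\ell\le\psi^{-1}(36\Delta)\le6\psi^{-1}(\Delta)$ by (2.2). This proves the assertions in this case.

*Both pairs are of the second kind.* Let them correspond to $(\omega,y)$ and $(\omega',y')$. Let $n$ be the largest index with $\omega_n=\omega_n'$, where $n=\infty$ if $\omega=\omega'$. Write $y=\xi+\eta$ and $y'=\xi'+\eta'$, where $\xi$ and $\xi'$ are the restrictions to the indices $k\le n$.

If $j\le n$ or $k\le n$, then $\langle v_{\omega_j},g_{\omega'_k}\rangle=\delta_{jk}$ by (4.2). If $j>n$ and $k>n+1$, the two vectors have disjoint supports. Finally, $\langle v_{\omega_{n+i}},g_{\omega'_{n+1}}\rangle$ equals $\gamma^2\beta-K_1$ for $i=1$, and $-K_i$ for $i\ge2$. Thus (4.1) gives
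$$\langle x,g'\rangle\le\langle\xi,\xi'\rangle+\tfrac45|\eta||\eta'|,$$
and hence
$$\Delta\ge\tfrac12|\xi-\xi'|^2+\tfrac1{10}\big(|\eta|^2+|\eta'|^2\big).$$
Since $g-g'=g_\omega(\xi-\xi')+g_\omega(\eta)-g_{\omega'}(\eta')$, we obtain $|g-g'|\le C\sqrt\Delta$ from (4.2). The same argument gives $|x-x'|\le C\sqrt\Delta$. □

### 4.3. The lower bound

**Theorem 4.1.** *Let $\psi$ be admissible.*

(i) *There are a $\psi$-smooth space $X$ isomorphic to $\ell_2$ and $c>0$ with the following property. For every $N\ge1$ and every deterministic or randomized method that outputs $\hat x$ after $N$ calls, there is $(A,B)\in\mathcal P_1(X)$, with $A+B$ $m$-accretive, such that*
$$\|\hat x-z\|\ge c\,\psi^{-1}(1/N)\quad\text{with probability at least }1/2 .$$

(ii) *For every positive sequence $\theta_N\to0$, there is a uniformly convex and $\psi$-smooth space isomorphic to $\ell_2$ in which the same holds with the bound $c\,\theta_N\psi^{-1}(1/N)$.*

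*Proof.* For (i), put $\kappa_N=1$. For (ii), put $\kappa_N=\min\{1,\max\{\theta_N^2,1/N\}\}$.

*Step 1: the space.* Construct $H_N$ and $\mathcal D_N$ with $\kappa=\kappa_N$. Let $H$ be the Hilbert sum of the spaces $H_N$, and let $\mathcal D=\bigcup_N\mathcal D_N$. For pairs from different summands, $1-\langle x,g'\rangle=1$. By (4.2) and Lemma 4.3, the set $\mathcal D$ satisfies the first hypothesis of Lemma 4.1.

In case (ii) it also satisfies the second hypothesis. Indeed, given $\varepsilon>0$, only finitely many $N$ have $3\kappa_N\ge\varepsilon/2$. Choose $\eta<1$ smaller than $\kappa_N/(36N)$ for these $N$, and such that $C\sqrt\eta<\varepsilon/2$.

Let $X$ be $H$ with the resulting norm, and choose $L$ with $L^{-1}|\cdot|\le\|\cdot\|\le L|\cdot|$. From now on we fix $N$ and use the vectors of the $N$th summand. By homogeneity,
$$Jx=x\quad(x\in Y_N),\qquad Jv_\omega(y)=g_\omega(y)\quad(y\in\ell_2).\tag{4.4}$$

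*Step 2: the operators.* Let $A=Y_N\times Y_N^\perp$, where the orthogonal complement is taken in $H$. By (4.4), $A$ is accretive. Each of its resolvents is the orthogonal projection onto $Y_N$, so $A$ is $m$-accretive.

For a branch $\omega$, let the domain of $B_\omega$ consist of the points $v_\varnothing+v_\omega(y)$, where $y\in\ell_2$ and all $y_k\ge0$. At such a point, the value of $B_\omega$ is the set of all $b\in H$ satisfying
$$\langle b,g_{\omega_k}\rangle\le r^k\quad\text{for all }k\ge1,\quad\text{with equality whenever }y_k>0 .$$
For two points $(x,b)$ and $(x',b')$ of its graph, (4.4) gives
$$\langle b-b',J(x-x')\rangle=\sum_k(y_k-y_k')\langle b-b',g_{\omega_k}\rangle\ge0,$$
since every term is nonnegative. Using (4.2), one checks directly that, for all $h\in H$ and $\lambda>0$,
$$J_\lambda^{B_\omega}h=v_\varnothing+\sum_{k\ge1}\big(\langle h,g_{\omega_k}\rangle-\lambda r^k\big)_+\,v_{\omega_k}.\tag{4.5}$$
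Thus $B_\omega$ is $m$-accretive.

*Step 3: the solution.* The sequence $(r^k)_{k\ge0}$ is an eigenvector of $W$ with eigenvalue $r$. Since $E(r)=\sqrt r$ and $K(r)=0$,
$$z:=\sum_{k\ge0}r^kv_{\omega_k}=\sqrt r\sum_{k\ge0}r^ke_{\omega_k}\in D(A)\cap D(B_\omega).$$
Put
$$a=\frac{2r}{1-\sigma r}\sum_{k\ge0}r^k\bar e_{\omega_k}\in Az,\qquad b=-z-a .$$
For $k\ge1$, we have $\langle z,g_{\omega_k}\rangle=r^k$ and $\langle a,g_{\omega_k}\rangle=-2r^k$. Hence $b\in B_\omega z$. Moreover, $|a|\le2|z|/\ell$, because $1-\sigma r\ge\ell$. Therefore
$$(A,B_\omega)\in\mathcal P_R(X),\qquad R=5L|z|/\ell .$$
The number $R$ does not depend on $\omega$.

Given any $h\in H$, the equations
$$\sigma a_k-a_{k-1}=\langle h,g_{\omega_k}\rangle-r^k\qquad(k\ge1)$$
have a solution $(a_k)_{k\ge0}$ in $\ell_2$, since $I-\sigma W$ is invertible. Then $a'=\sum a_k\bar e_{\omega_k}$ lies in $Az$, and $h-a'\in B_\omega z$. Thus $(A+B_\omega)z=H$, and the accretive operator $A+B_\omega$ is $m$-accretive.

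*Step 4: hiding the branch.* Fix a method with $N$ calls. Define its *truncated run* along $\omega$ as follows. Calls to $A$ are answered correctly. If the $n$th call is to $B$, it is answered by (4.5) with the sum restricted to $k\le n$.

Let $(\lambda_n,h_n)$ be the data of the $n$th call in this run. Let $h_{N+1}$ be the output, and put $\lambda_{N+1}=1$. For $n\le N+1$, the pair $(\lambda_n,h_n)$ depends only on the seed and on $\omega_0,\dots,\omega_{n-1}$.

We choose a nonrandom branch recursively. Suppose that $\omega_{k-1}$ has been chosen. Then the random variables $(\lambda_n,h_n)$ with $n\le\min\{k,N+1\}$ are determined. For every seed, the coordinates of these $h_n$ at $e_t$ and $\bar e_t$ tend to zero as $t$ runs through the children of $\omega_{k-1}$. Hence there is a child $\omega_k$ for which, with probability at least $1-2^{-k-1}$,
$$|\langle h_n,e_{\omega_k}\rangle|+|\langle h_n,\bar e_{\omega_k}\rangle|\le\tfrac12\lambda_nr^{k+1}\qquad\text{for all }n\le\min\{k,N+1\}.\tag{4.6}$$

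With probability at least $1/2$, (4.6) holds for all $k\ge1$. Consider this event. The four coefficients of $g_{\omega_k}$ have modulus at most $1$. So, for $n\le N$ and $k>n$, applying (4.6) at $k$ and at $k-1$ gives
$$\langle h_n,g_{\omega_k}\rangle\le\lambda_nr^k .$$
The terms omitted from (4.5) therefore vanish. By induction on $n$, the truncated run is the true run on $(A,B_\omega)$, and $\hat x=h_{N+1}$.

For $k>N$, (4.6) shows that the coordinate of $\hat x$ at $e_{\omega_k}$ has at most half the modulus of the corresponding coordinate of $z$. Since $r^{N+1}\ge1/2$,
$$\|\hat x-z\|\ge\frac{r^{N+1}|z|}{2L}\ge\frac{|z|}{4L}=\frac{\ell R}{20L^2}.$$
Finally, $4\ell\ge\sqrt{\kappa_N}\,\psi^{-1}(1/N)$ by (2.2). Rescaling to $R=1$ as in Section 2.3 proves both assertions. □

Combining Theorem 4.1(i) with Remark 3.1, we obtain the exact order of the minimax error.

**Corollary 4.1.** *Let $\psi$ be admissible. Every $\psi$-smooth space satisfies $\mathcal E_N(X)=O(\psi^{-1}(1/N))$, and some $\psi$-smooth renorming of $\ell_2$ satisfies $\mathcal E_N(X)\asymp\psi^{-1}(1/N)$.*

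Theorem 1.2 is the case $\psi(t)=t^{q/(q-1)}$ of Theorems 3.1 and 4.1(i). Part (ii) of Theorem 4.1 shows that no rate $o(N^{-(q-1)/q})$ is valid in all the uniformly convex and $q$-uniformly smooth spaces considered in Theorem 1.1.

**Remark 4.1.** The operator $A$ does not depend on the branch, so the lower bound holds even when $A$ is completely known. The role of the renorming can be seen from the two norm-one projections of $X$, onto $Y_N$ and onto $v_\omega(\ell_2)$. Along the branch and away from the root, their product acts on $Y_N$ as
$$\gamma^2(\beta^2W^*+2\beta I+W).$$
This is a slowly killed random walk with drift. For two orthogonal projections the corresponding operator is self-adjoint, so no drift can occur.

## 5. Two Settings in Which No Method Converges

We now examine the hypotheses of Theorem 3.2. In this section, methods are deterministic, run indefinitely, and produce an output after each step.

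**Lemma 5.1.** *Let $Y$ be an infinite-dimensional Banach space. Consider a deterministic method which, at each step, evaluates an unknown function at one point of $Y$ and outputs a point of $Y$. There is a $1$-Lipschitz function $\varphi:Y\to[0,\infty)$ with exactly one zero $y^*$, on which the outputs do not converge in norm to $y^*$.*

*Proof.* We modify a positive $1$-Lipschitz function $\varphi$ while the method runs. A *well* is a closed ball $\mathbb B(p,s)$ on which $\varphi\equiv s/10$.

A well can be *deepened* as follows. By Riesz's lemma, $\mathbb B(p,s/2)$ contains an infinite sequence whose mutual distances exceed $2s/5$. One of its terms, say $p'$, is at distance greater than $s/5$ from the finitely many points evaluated so far. On $\mathbb B(p,s)$, replace $\varphi$ by
$$\min\big\{s/10,\ s/100+\operatorname{dist}(\cdot,\mathbb B(p',s/10))\big\}.$$
This changes $\varphi$ only inside $\mathbb B(p',s/5)$. The new function is positive and $1$-Lipschitz, and it agrees with all previous answers. The ball $\mathbb B(p',s/10)$ is the new well. If a well is deepened infinitely often, the limit function has exactly one zero in the original ball.

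Start with $\varphi\equiv1/10$ and with the wells $\mathbb B(p_j,1)$, $j\ge0$, where $\{p_j\}$ is a bounded sequence with mutual distances at least $5$. We proceed in phases $j=1,2,\dots$. In phase $j$, first deepen well $0$ once. Then alternately deepen well $j$ and let the method take one step, until an output lies in $\mathbb B(p_j,2)$. The limit function is $1$-Lipschitz and is consistent with the whole run.

If some phase $j$ never ends, the only zero of the limit function lies in $\mathbb B(p_j,1)$, while the outputs eventually stay outside $\mathbb B(p_j,2)$. If every phase ends, the only zero lies in $\mathbb B(p_0,1)$, while the outputs visit every ball $\mathbb B(p_j,2)$ with $j\ge1$. In neither case do the outputs converge to the zero. □

**Theorem 5.1.** (i) *For every deterministic splitting method in $c_0$, there are $m$-accretive operators $A$ and $B$ such that $A+B$ is $m$-accretive and has a unique zero, and the outputs do not converge in norm to that zero.*

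(ii) *There is a $2$-uniformly smooth renorming of $\ell_2$ in which, for every deterministic splitting method, there are $m$-accretive operators $A$ and $B$ such that $A+B$ has a unique zero and the outputs do not converge in norm to it.*

*Proof.* Let $\varphi:Y\to[0,\infty)$ be $1$-Lipschitz with a unique zero $y^*$.

(i) Take $Y=c_0$, and identify $c_0$ isometrically with $X=Y\times Y\times\mathbb R$ under the maximum norm. For $y\in Y$, define
$$A(y,y,0)=\{0\}\times Y\times\mathbb R,\qquad B(y,y,\varphi(y))=Y\times\{0\}\times\mathbb R .$$
For every $\lambda>0$,
$$J^A_\lambda(y_1,y_2,t)=(y_1,y_1,0),\qquad J^B_\lambda(y_1,y_2,t)=(y_2,y_2,\varphi(y_2)).$$
These maps are nonexpansive, so $A$ and $B$ are $m$-accretive. Their sum is $\{(y^*,y^*,0)\}\times X$, which is $m$-accretive and has a unique zero.

(ii) Take $Y=\ell_2$ and $H=Y\oplus\mathbb R$. Apply Lemma 4.1, with $\psi(t)=t^2$, to the pairs $((y,t),(y,0))$ with $|y|=1$ and $|t|\le1$. For these pairs, $1-\langle x,g'\rangle=\frac12|g-g'|^2$. We obtain a $2$-uniformly smooth norm for which $J(y,t)=(y,0)$ whenever $|t|\le|y|$. Hence the operators
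$$A(y,0)=\{0\}\times\mathbb R,\qquad B(y,\varphi(y))=\{0\}\times\mathbb R\qquad(y\in Y)$$
are accretive. Their resolvents send $(y,t)$ to $(y,0)$ and to $(y,\varphi(y))$, respectively, so both are $m$-accretive. The unique zero of $A+B$ is $(y^*,0)$.

In both constructions, a call can be answered by one evaluation of $\varphi$, and the first coordinate of the zero is $y^*$. Lemma 5.1 completes the proof. □

## 6. Conclusion

Over the class of $\psi$-smooth Banach spaces, the resolvent of a sum of two $m$-accretive operators can be computed with error of order $\psi^{-1}(1/N)$ from $N$ resolvent evaluations, and no method improves this order. It is attained by the viscosity iteration (1.3) with $\alpha_n=\lambda_n=1/(n+1)$. With steps satisfying (C1)–(C3), the same iteration finds a zero of an $m$-accretive sum, when one exists, in every uniformly smooth space. For deterministic methods, neither the smoothness assumption nor the $m$-accretivity of the sum can simply be omitted.

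The lower bound concerns one renorming of $\ell_2$ for each modulus. It does not hold in every $\psi$-smooth space, as Hilbert space shows, and it does not determine $\mathcal E_N(L^p)$ for $p\ne2$. We also do not know whether the factor $\theta_N$ in Theorem 4.1(ii) can be removed.
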